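# Global Linear Convergence of Block Majorization–Minimization for Item Response Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Item response theory (IRT) is increasingly used to rank large language models (LLMs). The constrained block majorization–minimization algorithm (cBMM) of Qu, Heng, Zeng and Liu fits the two-parameter logistic (2PL) model at leaderboard scale, but its convergence theorem is conditional. That theorem assumes bounded, non-degenerate iterates, reaches only a KKT point, and ties the linear rate to a Kurdyka–Łojasiewicz exponent. We replace these hypotheses by conditions on the data and the starting point. For 2PL data on $N$ models and $J$ items with $\min(N,J)\ge C\log(N+J)$, we prove that cBMM converges from a random start to the global maximum likelihood estimate. Convergence is linear in every coordinate, at a rate independent of $N$ and $J$, and a bounded start needs only $O(\log(1/\eta))$ iterations for accuracy $\eta$. We also prove boundedness and convergence for independent responses that follow no IRT model, from a suitable start. The logarithmic size condition is necessary.

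## 1 Introduction

IRT turns a table of correct and incorrect answers into estimates of model ability, item discrimination and item easiness. Qu et al. [1] compute these estimates with cBMM, an iteration with closed-form updates and no step size. The likelihood is nonconvex and the parameters are unbounded, so the reliability of the resulting rankings depends on where the iteration goes.

Theorem 2 of [1] assumes that the iterates stay in a compact set (H1), and that the ability and discrimination vectors stay away from zero (H2). It concludes that they converge to a KKT point, linearly if the Kurdyka–Łojasiewicz (KL) exponent is $1/2$. This leaves three questions open:

- **Stability.** (H1) and (H2) concern the unknown trajectory, and both can fail.
- **Optimality.** A KKT point need not maximize the likelihood.
- **Speed.** Analyticity supplies some KL exponent, but not the value $1/2$ or its dependence on $N$ and $J$.

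Recent analyses of other algorithms for binary factor models obtain linear rates [2–5], starting from an accurate preliminary estimate. To our knowledge, none covers a random start.

We analyze the whole cBMM trajectory, with no penalty, clipping or spectral initialization. Our contributions are as follows.

- **Global convergence.** On 2PL data, randomly started cBMM satisfies (H1) and (H2) and converges to the global optimum (Theorem 1 and Corollary 1).
- **Dimension-free complexity.** From a start whose largest entry is $R$, it takes $O(R+\log(1/\eta))$ iterations to reach accuracy $\eta$ in every coordinate. The term $R$ cannot be improved.
- **Stability without a model.** For independent responses with arbitrary probabilities bounded away from 0 and 1, (H1) and (H2) hold from suitable starts, including one built from raw accuracies (Theorem 2).
- **Sharpness.** Below the logarithmic size threshold, (H1) fails from every start (Proposition 1).

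## 2 Preliminary

Let $Y\in\{-1,0,1\}^{N\times J}$ record incorrect, missing and correct responses, and put $\Omega=|Y|$ and $\Gamma=[Y]_+$. Scalar functions act entrywise, $\circ$ is the entrywise product, and $\Phi(x)=1/(1+e^{-x})$. We set the temperature of [1] to 1, which amounts to rescaling the item parameters. A triple $W=(\theta,a,b)$ defines a score matrix in
$$\mathcal M=\{X=\theta a^\top+\mathbf 1b^\top:\ \theta\in\mathbb R^N,\ a\in[0,\infty)^J,\ b\in\mathbb R^J\}.$$

**Inner products and norms are averages.** For vectors or matrices, $\langle x,x'\rangle$ is the mean of $x\circ x'$, $\|x\|_q^q$ is the mean of $|x|^q$, and $\|x\|=\|x\|_2$. Matrix–vector products are averaged too: $(Aa)_i=\langle A_{i\cdot},a\rangle$ and $(A^\top u)_j=\langle A_{\cdot j},u\rangle$. Thus $\|A\|_{\rm op}$ is the largest singular value divided by $\sqrt{NJ}$. Outer products are the usual ones. For a triple, $\|W\|_q$ is the largest of the three block norms.

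The loss and its negative gradient are
$$\ell(X)=\langle\Omega,\log(1+e^X)\rangle-\langle\Gamma,X\rangle,\qquad G(X)=\Gamma-\Omega\circ\Phi(X).$$
We write $\ell^\circ=\inf_b\ell(\mathbf 1b^\top)$ for the best loss without abilities.

Let $\Pi$ subtract the mean of a vector in $\mathbb R^N$, or of each column of a matrix. We often use
$$\mu=\langle\theta,\mathbf 1\rangle,\qquad u=\Pi\theta,\qquad d=b+\mu a,\qquad\text{so that}\quad X=ua^\top+\mathbf 1d^\top .$$

## 3 Methodology

### 3.1 The block MM iteration

Put $Z=X+4G(X)$. Since $\Phi'\le1/4$,
$$\ell(X')\le\ell(X)-\langle G(X),X'-X\rangle+\tfrac18\|X'-X\|^2=\ell(X)+\tfrac18\big(\|X'-Z\|^2-\|X-Z\|^2\big).\tag{1}$$
One cBMM iteration $W\mapsto W^+$ minimizes this bound over each block in turn:
$$a^+=\frac{[(Z-\mathbf 1b^\top)^\top\theta]_+}{\|\theta\|^2},\qquad b^+=(Z-\theta a^{+\top})^\top\mathbf 1,\qquad\theta^+=\frac{(Z-\mathbf 1b^{+\top})a^+}{\|a^+\|^2}.\tag{2}$$
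For complete data, this is Algorithm 1 of [1] without its stopping rule. With missing entries, [1] prints the $a$-update with sums over observed entries, but uses full sums in its convergence proof. We study the full-sum version (2).

### 3.2 Global convergence

Fix $M\ge2$ and $\varepsilon>0$. Our conditions on the data are deterministic. They refer to a triple $W^*$ with score matrix $X^*\in\mathcal M$.

- (D1) **Bounded signal.** $\|W^*\|_\infty\le M$, $\langle\theta^*,\mathbf 1\rangle=0$, $\|\theta^*\|=1$ and $\|a^*\|\ge1/M$.
- (D2) **Small spectral noise.** $\|G(X^*)\|_{\rm op}\le\varepsilon$, and $\|\Omega-p\mathbf 1\mathbf 1^\top\|_{\rm op}\le\varepsilon$ for some $p\in[1/M,1]$.
- (D3) **Overlap.** For all $i,j$ and all real $x,z$,
$$\|[Y_{\cdot j}\circ(x\theta^*+z\mathbf 1)]_+\|_1\ge\frac{|x|+|z|}M,\qquad\|[xY_{i\cdot}\circ a^*]_+\|_1\ge\frac{|x|}M.$$

Redundant items with $a_j^*=0$ are allowed. For the start, put $R=1+\|W^{(0)}\|_\infty$.

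- (S1) **Moments.** $a^{(0)}\ge0$, $\|W^{(0)}\|_4\le M$, $\|\theta^{(0)}\|\ge1/M$ and $\langle a^{(0)},a^*\rangle\ge1/M$.
- (S2) **No negative association.** $\langle\Pi f(\theta^{(0)},\theta^*),g(\theta^*)\rangle\ge-\varepsilon$ whenever $f:\mathbb R^2\to\mathbb R$ and $g:\mathbb R\to\mathbb R$ are nondecreasing and 1-Lipschitz in each variable.
- (S3) **Approximate centering.** $|\langle\theta^{(0)},\mathbf 1\rangle|\sqrt R\le\varepsilon$.

These conditions do not require $\theta^{(0)}$ to carry any information about $\theta^*$.

**Theorem 1 (Global linear convergence).** *For every $M$ there are $\varepsilon>0$, $C<\infty$ and $\alpha\in(0,1)$, depending only on $M$, such that the following holds. Under (D1)–(D3) and (S1)–(S3), iteration (2) is defined for all $t$, and:*

1. *(Stability) $\|W^{(t)}\|_\infty\le CR$ and $\|\theta^{(t)}\|,\|a^{(t)}\|\ge1/C$ for all $t$.*
2. *(Global optimality) $W^{(t)}$ converges to a triple $W^\infty$ whose score matrix $X^\infty$ is the unique minimizer of $\ell$ on $\mathcal M$. Moreover, $\|X^\infty-X^*\|\le C\|G(X^*)\|_{\rm op}$.*
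3. *(Linear rate) $\|W^{(t)}-W^\infty\|_\infty\le C\alpha^{\,t-CR}$ for $t\ge CR$.*
4. *(Necessary delay) $\|W^{(t)}-W^\infty\|_\infty\ge\|a^{(0)}\|_\infty-C(t+1)$ for all $t$.*

The proof is in Appendix A.3. The hypotheses hold for random data and random starts.

**Corollary 1 (Random initialization).** *Assume (D1) and $p\in[1/M,1]$. Let the $y_{ij}$ be independent, with $\mathbb P(y_{ij}=\pm1)=p\,\Phi(\pm x^*_{ij})$. Draw the coordinates of $\theta^{(0)},a^{(0)},b^{(0)}$ independently from three fixed laws with finite fourth moments. The first law has mean zero and positive variance, and the second is supported on $[0,\infty)$ and has positive mean.*

*Let $N,J\to\infty$ with $\min(N,J)\ge C\log(N+J)$. Suppose that $R/N\to0$ in probability, or that $\theta^{(0)}$ is centered after it is drawn. Then, with probability tending to one, the conclusions of Theorem 1 hold and $\|X^\infty-X^*\|^2\le C(1/N+1/J)$. The constants depend only on $M$ and the three laws.*

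For bounded laws, the iteration count is therefore $O(\log(1/\eta))$ at every admissible size. The start used in [1] takes $\theta_i$, $\log a_j$ and $b_j$ standard normal. If $\log N\asymp\log J$, both $R$ and $\|a^{(0)}\|_\infty$ are then $(1+o_{\mathbb P}(1))e^{\sqrt{2\log J}}$. This start is covered, and it needs $\Theta(e^{\sqrt{2\log J}})$ iterations to reach any fixed coordinatewise accuracy.

### 3.3 Convergence under misspecification

Benchmark responses need not follow the 2PL model. The next theorem imposes no structure on the success probabilities, and the missingness rate may vary by entry.

**Theorem 2 (Stability without a model).** *For every $M$ there are $c,C>0$ such that the following holds. Let the $y_{ij}$ be independent, with $\mathbb P(y_{ij}=1)\ge1/M$ and $\mathbb P(y_{ij}=-1)\ge1/M$. Let $\min(N,J)\ge C\log(N+J)$, and fix any deterministic triple $\bar W$. With probability at least $1-e^{-c\min(N,J)}$, every start with $a^{(0)}\ge0$ and*
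$$\langle\theta^{(0)},\mathbf 1\rangle=0,\qquad\|W^{(0)}\|_\infty\le M,\qquad\|W^{(0)}-\bar W\|\le c,\qquad\ell(X^{(0)})\le\ell^\circ-1/M$$
*gives $\|W^{(t)}\|_\infty\le C$ and $\|\theta^{(t)}\|,\|a^{(t)}\|\ge c$ for all $t$. Moreover, $\sum_t\|W^{(t+1)}-W^{(t)}\|<\infty$, and the limit is a KKT point.*

For example, with complete data take $a^{(0)}=\mathbf 1$, let $\Phi(b_j^{(0)})$ be the accuracy on item $j$, and let $\theta^{(0)}$ be four times the centered vector of LLM accuracies. This start concentrates around a deterministic one, and (1) gives $\ell(X^{(0)})\le\ell^\circ-\|\theta^{(0)}\|^2/8$. Theorem 2 thus applies whenever the variance of the expected accuracies across LLMs is bounded below.

### 3.4 Sharpness

**Proposition 1.** *Let the data be distributed as in Corollary 1.*

1. *There is $c>0$ such that, if $N+J\to\infty$ with $\min(N,J)\le c\log(N+J)$, then with probability tending to one no start generates a bounded infinite sequence.*
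2. *Suppose that $\min_ja_j^*\ge1/M$ and $N/\log(N+J)\to\infty$. Then some start satisfying (S3), and (S1) with a larger constant, gives $a^{(1)}=0$ with probability tending to one.*

So the size condition has the optimal order, and (S2) cannot be omitted.

## 4 Conclusion

On 2PL data, cBMM finds the global maximum likelihood estimate from a random start at a dimension-free linear rate. Its stability also holds far outside the model. Both results rest on the fact that the iteration controls its own scale and pulls large coordinates back.

**Limitations and future work.** The constants in Theorem 1 come from a compactness argument and are not explicit. We treat one latent dimension and observation rates bounded below, and we do not analyze the masked $a$-update for incomplete data. Theorem 2 gives neither a rate nor global optimality.

**Impact statement.** Under the conditions of Theorem 1, the limiting ranking of LLMs does not depend on the random seed. The theorem also favors bounded initial discriminations over log-normal ones, which provably delay coordinatewise convergence.

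## A Appendices

### A.1 Related work

**Majorization for binary data.** The bound (1) was applied to logistic bilinear models in [6, 7]. The block scheme (2), its sufficient-descent estimate and its analysis in the KL framework [8, 9] are due to [1].

**Warm-started estimation.** The closest recent work is that of Huang and Gu [2]. They analyze gradient descent after spectral initialization and refinement, building on implicit regularization [12]. They allow higher rank and much sparser sampling than we do, and our results do not subsume theirs. Local contraction is also studied in [3], and spectrally initialized algorithms for network models in [4, 5]. Box-constrained likelihood estimation is treated in [10, 11], and [11] includes a linearly convergent algorithm. The statistical rate in Corollary 1 is the familiar one from this literature. Our contribution is the analysis of the trajectory.

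**Random starts and positivity.** Random initialization has been analyzed for rank-one least-squares completion [13], and for rank-one sensing with linear or one-bit observations [14]. Positivity replaces a warm start for alternating least squares in [15], and it excludes spurious minima in [16]. Lemma 4 is in the spirit of [16], where descent directions are built from ratios of current to true factors.

We also use three standard ideas. Inequality (15) is the three-point inequality of proximal methods [17]. Condition (D3) quantifies the overlap condition of [18]. The proof of Theorem 2 uses fading memory, as in [19].

### A.2 Auxiliary lemmas

The positive constants $c,C$ may change from line to line. They depend only on the constants in the statement being proved. We abbreviate $G=G(X)$, $v=u/\|u\|$ and $\hat a=a^+/\|a^+\|$.

Call $X=ua^\top+\mathbf 1d^\top$ **$\eta$-stationary** for $\ell$ if, for all $a'\ge0$, $z$ and $w$,
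$$\langle G(X),\,u(a'-a)^\top+\mathbf 1z^\top+wa^\top\rangle\le\eta\big(\|u\|\|a'-a\|+\|z\|+\|w\|\|a\|\big).$$
This notion is unchanged by the rescaling $(u,a)\mapsto(su,a/s)$ with $s>0$.

**Lemma 1 (One iteration).** *Put $\tilde X=\theta a^{+\top}+\mathbf 1b^{+\top}$ and*
$$\delta^2=\|\theta\|^2\|a^+-a\|^2+\|b^+-b\|^2+\|a^+\|^2\|\theta^+-\theta\|^2.$$
*Then $\mu^+=\mu$, and*
$$a^+=\Big[a+\frac{4G^\top\theta}{\|\theta\|^2}\Big]_+,\qquad d^+=d+4G^\top\mathbf 1,\qquad u^+=\frac{\Pi Za^+}{\|a^+\|^2},\tag{3}$$
$$\langle u,u^+-u\rangle=-\mu\langle b^+-b,a^+\rangle/\|a^+\|^2,\tag{4}$$
$$\ell(\tilde X)\le\ell(X),\qquad\ell(X^+)\le\ell(X)-\delta^2/8,\qquad\ell(X^+)\le\ell(\tilde X)+2\delta^2.\tag{5}$$
*The matrix $X^+$ is the orthogonal projection of $Z$ onto $\mathcal V=\{wa^{+\top}+\mathbf 1z^\top\}$. Each of $\|\tilde X-X\|$, $\|X^+-X\|$ and $\|d^+-d\|$ is at most $2\delta$. If $u\ne0$, then $\tilde X$ is $\delta(1+|\mu|/\|u\|)$-stationary.*

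*Proof.* The $b$-update reads $b^++\mu a^+=Z^\top\mathbf 1$. Averaging the $\theta$-update then gives $\mu^+=\mu$. Both (3) and the projection property follow.

Since $\langle x,[x]_+\rangle=\|[x]_+\|^2$, we have $\langle(Z-\mathbf 1b^\top)^\top\theta,a^+\rangle=\|\theta\|^2\|a^+\|^2$. Pairing the $\theta$-update with $\theta$ now gives (4).

Each block update lowers $\|\theta a^\top+\mathbf 1b^\top-Z\|^2$ by at least its own term in $\delta^2$. With (1), this proves the first two parts of (5); the first holds even if $a^+=0$. The three changes in $X$ have squared norms summing to $\delta^2$, which gives the distance bounds.

The optimality conditions of the blocks give
$$\langle G,\theta(a'-a^+)^\top\rangle\le\tfrac\delta4\|\theta\|\|a'-a^+\|,\qquad\|G^\top\mathbf 1\|\le\tfrac\delta2,\qquad\|Ga^+\|\le\tfrac\delta2\|a^+\|.\tag{6}$$
The last bound uses $(Z-X^+)a^+=0$. Stationarity follows from (6), $u=\theta-\mu\mathbf 1$ and $\|G(\tilde X)-G\|\le\delta/2$. In particular, $\|G(\tilde X)a^+\|\le\delta\|a^+\|$. Applying (1) at $\tilde X$ gives the last part of (5). ∎

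We write $\delta_t$ for the value of $\delta$ in the step from $t$ to $t+1$. By (5), $\sum_t\delta_t^2\le8\ell(X^{(0)})$.

**Lemma 2 (Uniform noise bound).** *Let $\|E\|_\infty\le1$ and $\|E\|_{\rm op}\le\varepsilon\le1$. Then $\|E\circ f(X)\|_{\rm op}\le3\sqrt\varepsilon$ for every $X\in\mathcal M$ and every nondecreasing $f:\mathbb R\to[0,1]$.*

*Proof.* Sort the rows by $\theta$, so that every column of $f(X)$ is nondecreasing. Put $m=\lceil1/\varepsilon\rceil$, and split the rows into at most $m$ consecutive blocks of size at most $\lceil N/m\rceil$. Write $f(X)=F_1+F_2$, where $F_1$ repeats the first row of each block.

Within a block, $E\circ F_1$ multiplies the columns of $E$ by numbers in $[0,1]$. Hence $\|E\circ F_1\|_{\rm op}\le\sqrt m\,\varepsilon$. If $N\le m$, then $F_2=0$. Otherwise, the block oscillations in each column sum to at most 1, so $\|F_2\|^2\le2/m$. Adding the two bounds proves the claim. ∎

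For a row or column $x$ of $X$, let $\ell_x$ be the loss averaged over it, and let $G_x$ be the matching part of $G$. Call $X$ **$K$-coercive** if $\|x\|_1\le K(1+\ell_x)$ for all its rows and columns. Convexity then gives
$$\langle G_x,x\rangle\le\log2-\ell_x\le2-\|x\|_1/K.\tag{7}$$

**Lemma 3 (Self-bounding iterates).** *For every $K\ge1$ there are $B\ge1$ and $c_0>0$ such that the following holds. If $\|W^{(0)}\|\le K$ and $\ell(X^{(0)})\le\ell^\circ-1/K$, the iteration is defined for all time. If, in addition, $X^{(0)},\dots,X^{(t-1)}$ are $K$-coercive and*
$$|\mu|\Big(1+\sum_{k<t}\delta_k\Big)\le c_0,\tag{8}$$
*then*
$$B^{-1}\le\|u^{(t)}\|,\|a^{(t)}\|\le B,\qquad\|W^{(t)}\|_\infty\le B+\big[B\|W^{(0)}\|_\infty-t/B\big]_+.$$

*Proof.* *Step 1: The scale.* The loss is 1-Lipschitz for $\|\cdot\|_1$, so $\ell(X)\ge\ell^\circ-\|u\|_1\|a\|_1$. By (5), every $X^{(k)}$ and $\tilde X^{(k)}$ has $\|u\|_1\|a\|_1\ge1/K$. Hence no denominator vanishes.

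Coercivity gives $\|X^{(k)}\|_1\le C$ for $k<t$. This extends to $k=t$ because $\delta_k\le C$. Therefore, up to time $t$,
$$1/K\le\|u\|_1\|a\|_1\le C,\qquad\|d\|_1\le C.\tag{9}$$
Since $\|u\|\|a^+\|\ge1/K$, we have $\|u^+-u\|\le K\delta\|u\|$. With (4), this gives
$$\|u\|-K|\mu|\delta\le\|u^+\|\le(1+K^2\delta^2)\|u\|+K|\mu|\delta.$$
For small $c_0$, it follows that $c\le\|u^{(k)}\|\le C$, and that $\log\|\theta^{(k)}\|$ has total variation at most $C$ on $k\le t$.

*Step 2: Rows and columns.* Define
$$m_u=\frac{\|u\|_1}{\|u\|},\qquad m_a=\frac{\|a\|_1}{\|a\|},\qquad r_i=|u_i|\|a\|,\qquad n_j^2=\|\theta\|^2a_j^2+d_j^2.$$
By (3),
$$u_i^+\|a^+\|=u_i\langle a,\hat a\rangle+4\langle G_{i\cdot},\hat a\rangle-\langle d^+-d,\hat a\rangle,\tag{10}$$
and $\big\|\hat a-a/\|a\|\big\|\le2K\delta$. Squaring (10) and using (7) and (9),
$$(r_i^+)^2\le r_i^2+8\langle G_{i\cdot},u_ia\rangle+C\delta r_i+C\le r_i^2-(cm_a-C\delta)r_i+C.$$
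For a column, $\|X_{\cdot j}\|_1\ge\max(|d_j|,a_j\|u\|_1/2)\ge cm_un_j$. So (3) and (7) give
$$\|\theta\|^2(a_j^+)^2+(d_j^+)^2\le n_j^2+8\langle G_{\cdot j},X_{\cdot j}+\mu a_j\mathbf 1\rangle+32\le n_j^2-(cm_u-C|\mu|)n_j+C.$$

For $0<m\le1$ and $\delta\le C$, an inequality $z_+^2\le z^2-(cm-C\delta)z+C$ between nonnegative numbers implies
$$z_+\le\max\{z-c'm,\ C'/m\}+C'\delta^2/m.$$
Indeed, if $z\ge2C/(cm)$, then $z_+\le z-cm/4+C\delta/2$, and we apply the arithmetic–geometric mean inequality. Otherwise $z_+\le C'/m$.

Let $s_k=\|u^{(k)}\|\|a^{(k)}\|$, and suppose that $s_k\le S$ for $k<t$. By (9), $m_u,m_a\ge1/(KS)$ at these times. If $|\mu|\le c/S$, iterating gives
$$r_i^{(t)}\le[r_i^{(0)}-ct/S]_++CS,\qquad n_j^{(t)}\le C[n_j^{(0)}-ct/S]_++CS.\tag{11}$$
For the second bound, first divide $n_j$ by the running product of the factors $\max(1,\|\theta^+\|/\|\theta\|)$. This product is bounded by Step 1.

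*Step 3: Closing the induction.* Average the two bounds in (11) against $|u_i^{(t)}|/\|u^{(t)}\|$ and $a_j^{(t)}/\|a^{(t)}\|$, respectively. At time $t$ we obtain
$$s_t\le C+CSm_u,\qquad s_t\le C+CSm_a.$$
By (9), $m_um_a\le C/s_t$. Multiplying the two bounds therefore gives $s_t\le C(1+S^{2/3})$.

Choose $S\ge K^2$ with $C(1+S^{2/3})\le S$, and then take $c_0\le c/S$. Induction gives $s_k\le S$ for all $k\le t$. Step 1 and (11) complete the proof. ∎

### A.3 Proof of Theorem 1

Put $P=\Phi(X^*)$ and $\kappa=\Phi'(M^2+M)$. By (D1), each of the sets
$$I_\pm=\{i:\pm\theta_i^*\ge1/(4M)\},\qquad I_0=\{j:a_j^*\ge1/(2M)\}$$
contains a fraction at least $c$ of its index set.

Define the population loss and the gradient error by
$$L(X)=p\langle\mathbf 1\mathbf 1^\top,\log(1+e^X)\rangle-p\langle P,X\rangle,\qquad E(X)=G(X)-p(P-\Phi(X)).$$
Then $E(X)=G(X^*)+(\Omega-p\mathbf 1\mathbf 1^\top)\circ(P-\Phi(X))$. For $X\in\mathcal M$, Lemma 2 gives
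$$\|E(X)\|_{\rm op}\le7\sqrt\varepsilon,\qquad|\ell(X)-L(X)|\le10\sqrt\varepsilon\,(1+\|X\|).\tag{12}$$
The second bound follows by integrating the first along $sX$, $0\le s\le1$, since $X$ has rank at most two. Stationarity for $L$ is defined with $p(P-\Phi(X))$ in place of $G(X)$.

Let $h(x)=x^2$ for $|x|\le1$ and $h(x)=2|x|-1$ otherwise, and let $H(A)$ be the mean of $h(A)$. The function $h$ is convex, and for $s\ge0$,
$$\min(s,s^2)h(x)\le h(sx)\le\max(s,s^2)h(x).$$
For $|x_0|\le M^2+M$, both $(\Phi(x)-\Phi(x_0))(x-x_0)$ and the first-order Taylor remainder of $\log(1+e^x)$ at $x_0$ lie between $c\,h(x-x_0)$ and $h(x-x_0)$.

**Lemma 4 (Gradient domination).** *Assume (D1). Let $X\in\mathcal M$ be $\eta$-stationary for $L$, with $\|u\|_1\|a\|_1\ge\kappa_0>0$. Then $L(X)-L(X^*)\le C\eta(1+\|X\|)$, where $C$ depends on $M$ and $\kappa_0$.*

*Proof.* Rescale so that $\|a\|_1=1$. Then $\|u\|_1\ge\kappa_0$ and $\|a\|\le\|X\|/\kappa_0$, while $\|u\|$ and $\|d\|$ are at most $\|X\|$. Set
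$$\omega=\min_{s\ge0,\ \nu\in\mathbb R}H(su+\nu\mathbf 1-\theta^*)\le1.$$
Let $x_j,x_j^*$ be the columns of $X,X^*$, and put
$$D_j=p(\Phi(x_j)-\Phi(x_j^*)),\qquad e_j=\|x_j-x_j^*\|_1,\qquad B_j=\langle D_j,x_j-x_j^*\rangle.$$
Then $B_j\ge cH(x_j-x_j^*)\ge ch(e_j)$.

For a large constant $\Lambda\ge2/\kappa_0$, let $\lambda_j=\min(\Lambda,a_j/a_j^*)$, with $\lambda_j=\Lambda$ if $a_j^*=0$. Consider the matrix $T$ with columns
$$T_j=\lambda_j(x_j-b_j^*\mathbf 1)-a_j\theta^*=\lambda_j(x_j-x_j^*)-[a_j-\Lambda a_j^*]_+\theta^*.$$
We claim that $\langle D_j,T_j\rangle\ge c\,\omega\,h(a_j)$. This is clear if $a_j=0$.

If $0<a_j\le\Lambda a_j^*$, then $x_j-x_j^*=a_j^*(\lambda_ju+\nu\mathbf 1-\theta^*)$ for some $\nu$. Hence $B_j\ge c(a_j^*)^2\omega$, and $\lambda_jB_j\ge ca_j^2\omega/\Lambda$.

If $a_j>\Lambda a_j^*$, then $2e_j\ge\|a_ju-a_j^*\theta^*\|_1\ge\kappa_0a_j/2$. For large $\Lambda$, it follows that
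$$a_j|\langle D_j,\theta^*\rangle|\le(4M/\kappa_0)\,e_j\min(1,e_j)\le\Lambda B_j/2.$$
Thus $\langle D_j,T_j\rangle\ge\Lambda B_j/2\ge ch(a_j)$. This proves the claim.

By Jensen's inequality, the mean of $h(a_j)$ is at least 1. The direction $-T/\Lambda$ is admissible in the definition of stationarity, with
$$a'=a-\lambda\circ a/\Lambda\ge0,\qquad z=-\lambda\circ(d-b^*)/\Lambda,\qquad w=\theta^*/\Lambda.$$
Therefore $\omega\le C\eta(1+\|X\|)$.

Let $(s,\nu)$ attain $\omega$. Jensen's inequality gives $\|su+\nu\mathbf 1-\theta^*\|_1\le1$, so $|\nu|\le1$ and $s\le3/\kappa_0$. Put $X'=(su+\nu\mathbf 1)a^{*\top}+\mathbf 1b^{*\top}$. Then $L(X')-L(X^*)\le C\omega$. Convexity, together with stationarity for $a'=sa^*$, gives $L(X)-L(X')\le C\eta(1+\|X\|)$. ∎

**Lemma 5 (Global phase).** *For every $\xi>0$ there are $\varepsilon_0$ and $K$, depending on $M$ and $\xi$, such that the following holds. Under (D1), (D2) and (S1)–(S3) with $\varepsilon\le\varepsilon_0$, the iteration reaches $\ell(X^{(t)})\le\ell(X^*)+\xi$ at some $t\le K$. Up to that time, $\|W\|\le K$, $\|W\|_\infty\le KR$ and $\|u\|,\|a\|\ge1/K$.*

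*Proof.* Otherwise there is a sequence of instances, the $n$-th of which violates the claim with $\varepsilon_0=1/n$ and $K=n$. Below, $o(1)$ and $O(1)$ refer to $n\to\infty$ with $t$ fixed. For vectors they refer to the norm $\|\cdot\|$.

Put $Q=\Pi P$ and $\psi(x)=x-4p\Phi(x)$. The function $\psi$ is nondecreasing and 1-Lipschitz, and
$$Z=\psi(X)+4pP+4E(X).$$
We track
$$s=\|u\|\|a\|,\qquad\rho=\langle v,\theta^*\rangle,\qquad\tau=\langle a,a^*\rangle/\|a\|.$$

*Step 1: Monotonicity is preserved.* Call a sequence of vectors *monotone* if it equals $f(\theta^{(0)},\theta^*)+o(1)$, with $f$ nondecreasing and $O(1)$-Lipschitz in each variable. We show by induction on $t$ that, for large $n$:

- $W^{(t)}$ is defined, with $\|W^{(t)}\|_4=O(1)$ and $\|W^{(t)}\|_\infty=O(R)$;
- $u^{(t)}$ is monotone;
- $\|u^{(t)}\|$ and $\langle a^{(t)},a^*\rangle$ are bounded away from zero.

The case $t=0$ follows from (S1) and (S3). Assume the claims at time $t$. On $[-M,M]$, the slope of $x\mapsto\Phi(a_j^*x+b_j^*)$ lies between $\kappa a_j^*$ and $a_j^*$. Hence (S2) gives $\rho\ge-o(1)$ and, uniformly in $j$,
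$$\kappa a_j^*\rho-o(1)\le(Q^\top v)_j\le a_j^*\rho+o(1).\tag{13}$$
The slope bound also gives $(Q^\top\theta^*)_j\ge\kappa a_j^*$. By (3), (12) and $\mu=o(1)$,
$$\|u\|a^+=[\psi(X)^\top v+4pQ^\top v]_++o(1).$$

The entry $(\psi(X)^\top v)_j$ is half the mean, over pairs $(i,k)$, of $(\psi(x_{ij})-\psi(x_{kj}))(v_i-v_k)$. Every such term is nonnegative. Three facts give a positive lower bound:

- By the Paley–Zygmund inequality, $|u_i-u_k|$ is bounded away from zero on a non-vanishing fraction of pairs.
- Since $\|a\|=O(1)$ and $\langle a,a^*\rangle$ is bounded below, both $a_j$ and $a_j^*$ are bounded away from zero on a non-vanishing fraction of items.
- For all $x$ and $z>0$, we have $\psi(x+z)-\psi(x)\ge z-4(\Phi(z/2)-\Phi(-z/2))>0$.

So $\langle\psi(X)^\top v,a^*\rangle$ is bounded away from zero, and by (13) so is $\langle a^+,a^*\rangle$. Next,
$$\|a^+\|u^+=\Pi\psi(X)\hat a+4pQ\hat a+o(1).$$
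Since $a,\hat a\ge0$, the first term is a nondecreasing $O(1)$-Lipschitz function of $u$, and the second is one of $\theta^*$. Thus $u^+$ is monotone. Pairing with $\theta^*$ and using (S2) gives $s^+\rho^+\ge4p\kappa\tau^+-o(1)$, which bounds $\|u^+\|$ below. The upper bounds follow from
$$|a_j^+-a_j|\le4/\|\theta\|,\qquad|d_j^+-d_j|\le4,\qquad|u_i^+|\|a^+\|\le|u_i|\|a\|+8.$$
This completes the induction.

Pass to a diagonal subsequence on which all scalar quantities used below converge for every $t$. From now on, scalars with a subscript $t$ denote these limits; in particular, $\ell_t=\lim\ell(X^{(t)})$. By (4), $\|u\|\le\|u^+\|+o(1)$. The formulas for $a^+$ and $u^+$ therefore give, with $\gamma=4\kappa/M^3$,
$$s_{t+1}\tau_{t+1}\ge\gamma\rho_t,\qquad s_{t+1}\rho_{t+1}\ge\gamma\tau_{t+1}>0.\tag{14}$$

Define $X^\circ=\mathbf 1d^{\circ\top}$ by $\Phi(d^\circ)=P^\top\mathbf 1$. It minimizes $L$ among matrices with constant columns, and $-\nabla L(X^\circ)=pQ$. Put $L^\circ=\lim L(X^\circ)$. In Steps 2–4 we suppose that $\ell_t\ge L^\circ$ for all $t$, and we derive a contradiction.

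*Step 2: Summability.* By (1), convexity and the projection property, every $X'\in\mathcal V$ satisfies
$$\ell(X^+)-\ell(X')\le\tfrac18\big(\|X-X'\|^2-\|X^+-X'\|^2\big).\tag{15}$$
Put $\Delta=X-X^\circ$ and $\lambda_t=\lim\|\Delta^{(t)}\|$. Taking $X'=X^\circ$ shows that $\lambda_t$ is nonincreasing and that $\sum_t(\ell_t-L^\circ)<\infty$. Note that $\|\Delta\|^2=s^2+\|d-d^\circ\|^2$.

Next take $X'=X^\circ+4(Q\hat a)\hat a^\top$, and put $q=\|Q\hat a\|$. Since $L$ is $p/4$-smooth, $L(X')\le L(X^\circ)-2pq^2$. So (12) and (15) give
$$\tfrac2Mq_t^2\le\tfrac18(\lambda_t^2-\lambda_{t+1}^2)+2\delta_tq_t.$$
Hence $\sum q_t^2<\infty$. We have $q_t\ge\kappa\tau_{t+1}$, and (14) gives $\rho_t\le\lambda_0\tau_{t+1}/\gamma$. Thus $\sum(\rho_t^2+\tau_t^2)<\infty$.

Finally, by (13),
$$cH(\Delta)\le L(X)-L(X^\circ)+p\langle Q,\Delta\rangle\le L(X)-L(X^\circ)+s\rho\tau+o(1).$$
Therefore the limits $H_t=\lim H(\Delta^{(t)})$ are summable.

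*Step 3: $\lambda_t\to0$.* We must exclude the possibility that $\Delta$ concentrates on a few entries. Suppose that $\lambda_t\downarrow\lambda>0$. Put $\zeta=\lambda/12$, and choose $t_0\ge1$ with $\sum_{t\ge t_0}\delta_t^2\le\zeta^2$.

Write $Z-X^\circ=\Psi+4pQ+4E(X)$, where $\Psi=\psi(X)-\psi(X^\circ)$ satisfies $|\Psi|\le|\Delta|$ entrywise. There are nonnegative vectors $e,e'$ of norm $o(1)$ such that
$$\|\Delta^+_{\cdot j}\|^2\le\big(\|\Delta_{\cdot j}\|+4M\rho_t+e_j\big)^2+\hat a_j^2\big(\delta_t^2+o(1)\big),$$
$$\|\Delta^+_{i\cdot}\|^2\le\big(\|\Delta_{i\cdot}\|+2M\tau_{t+1}+e_i'\big)^2+\lambda_0^2+o(1).$$

For the first bound, use the orthonormal pair $(v,\mathbf 1)$. Up to errors absorbed in $e$, column $j$ of $\tilde X-X^\circ$ has coordinates $[(\Psi^\top v+4pQ^\top v)_j]_+$ and $(\Psi^\top\mathbf 1)_j$. Apply Bessel's inequality and (13). Updating $u$ then adds $(a_j^+)^2(\|u^+\|^2-\|u\|^2)$ to the squared norm, and (4) bounds this by the last term.

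For the second bound, row $i$ of $\Delta^+$ has component $((Z-X^\circ)\hat a)_i$ along $\hat a$, and $|(Q\hat a)_i|\le M\tau^+/2$. Its orthogonal component has norm at most $\|d^+-d^\circ\|\le\lambda_0+o(1)$.

A recursion $z_{k+1}^2\le(z_k+f_k)^2+g_k^2$ in nonnegative numbers implies $z_t\le z_{t_0}+\sum f_k+(\sum g_k^2)^{1/2}$. By Step 2, the partial sums of $\rho_k+\tau_k$ are at most a constant times $\sqrt t$. At time $t_0$, the vectors of row norms and column norms have bounded fourth moments. Each of them is thus at most a constant plus a vector of norm $\zeta$.

Consequently there is $A\ge1$, independent of $t$, with the following property. For each fixed $t\ge t_0$, the vector of column norms of $\Delta^{(t)}$ is at most $A\sqrt t$ plus a vector of norm $2\zeta+o(1)$. The same holds for rows.

Call a row or column *light* if its norm is at most $2A\sqrt t$. The other columns contribute at most $16\zeta^2+o(1)$ to $\|\Delta^{(t)}\|^2$, and so do the other rows. We now use $h(x)\ge x^2/\max(1,|x|)$ in two cases.

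- Suppose that $s_t^2\ge\lambda^2/2$. On a light row and a light column, each of $|u_i|\|a\|$, $a_j\|u\|$ and $|d_j-d_j^\circ|$ is at most $2A\sqrt t+\lambda_0+o(1)$. So $|\Delta_{ij}|\le A't$ there, with $A'\ge1$ independent of $t$. These entries contribute at least $3\lambda^2/4$ to $\|\Delta\|^2$. Hence $H_t\ge3\lambda^2/(4A't)$.
- Otherwise, the light columns contribute at least $\lambda^2/4$ to $\|d-d^\circ\|^2$. Jensen's inequality gives $H(\Delta)\ge H(d-d^\circ)$. Hence $H_t\ge\lambda^2/(8A\sqrt t)$.

It follows that $\sum H_t=\infty$, contrary to Step 2. Therefore $\lambda_t\to0$.

*Step 4: Escape.* Now $s_t\le\lambda_t\to0$. By (14), $\rho_1>0$ and $\rho_{t+1}\ge\gamma^2\rho_t/s_{t+1}^2$. This forces $\rho_t\to\infty$, although $\rho_t\le1$. We conclude that $\ell_{t'}<L^\circ$ for some $t'$.

*Step 5: Descent to the optimal value.* Put $\kappa_0=(L^\circ-\ell_{t'})/2$, and fix $t>t'$. For large $n$, (5) and (12) give $L(\tilde X^{(t)})\le L(X^\circ)-\kappa_0$. Since $L$ is 1-Lipschitz for $\|\cdot\|_1$, we get $\|u^{(t)}\|_1\|a^{(t+1)}\|_1\ge\kappa_0$.

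By Lemma 1 and (12), $\tilde X^{(t)}$ is $(\delta_t+o(1))$-stationary for $L$. Its norm is at most $\|X^{(0)}\|+2\sum_{k\le t}\delta_k+o(1)$, which is at most $C\sqrt t$. Lemma 4 and (5) now yield
$$\ell_{t+1}-\lim L(X^*)\le A''\sqrt t\,\delta_t+2\delta_t^2,$$
with $A''$ independent of $t$. Since $\sum\delta_t^2<\infty$, we have $\liminf t\delta_t^2=0$. So for some fixed $t$ and all large $n$ in the subsequence, $\ell(X^{(t)})\le\ell(X^*)+\xi$. Together with Step 1, this contradicts the choice of instances. ∎

Next we study the sublevel sets $\mathcal S(\xi)=\{X\in\mathcal M:\ell(X)\le\ell(X^*)+\xi\}$. We say that $A\to0$ *in measure* if $\|\min(1,|A|)\|_1\to0$.

**Lemma 6 (Sublevel sets).** *Assume (D1)–(D3). As $\varepsilon,\xi\to0$, we have $X-X^*\to0$ in measure, uniformly over instances and $X\in\mathcal S(\xi)$. There are also $\xi_1,K_1$, depending on $M$, such that for $\varepsilon\le\xi_1$:*

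1. *every $X\in\mathcal S(\xi_1)$ is $K_1$-coercive and satisfies $\ell(X)\le\ell^\circ-1/K_1$;*
2. *$\ell$ attains its minimum on $\mathcal M$, and every minimizer has $\|X\|_\infty\le K_1$.*

*Proof.* Take any sequence with $\varepsilon,\xi\to0$ and $X\in\mathcal S(\xi)$. Let $X_A$ be $X$ clipped to $[-A,A]$, where $A\ge M^2+M+1$ is fixed. Then $\ell(X_A)\le\ell(X)+e^{-A}$.

By Lemma 2, $\|\Gamma-pP\|_{\rm op}\le4\sqrt\varepsilon$. Both $X_A$ and $\log(1+e^{X_A})$ are bounded nondecreasing functions of $X$, so Lemma 2 also gives $\ell(X_A)-L(X_A)\to0$. Hence
$$cH(X_A-X^*)\le L(X_A)-L(X^*)\le e^{-A}+o(1).$$
Letting $A\to\infty$ proves convergence in measure.

Choose a column $k\in I_0$ on which $X-X^*\to0$ in measure. This column is eventually nonconstant, so $a_k>0$. In particular, $\mathcal S(2\xi_1)$ contains no matrix with constant columns when $\xi_1$ is small. This gives the bound involving $\ell^\circ$.

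After an increasing affine change of $\theta$, we may assume that $(a_k,b_k)=(a_k^*,b_k^*)$. Then $\theta-\theta^*\to0$ in measure. Choose one row in each of $I_+$ and $I_-$ for which $\theta_i-\theta_i^*\to0$ and $X_{i\cdot}-X^*_{i\cdot}\to0$ in measure. Solving the two resulting linear equations shows that $a-a^*\to0$ and $b-b^*\to0$ in measure.

Put $\zeta=1/(4M^2)$. For small $\xi_1$, every $X\in\mathcal S(\xi_1)$ thus has a representation in which each block is within $\zeta$ of that of $W^*$, outside a fraction $\zeta$ of coordinates. Discard those coordinates, and use $\log(1+e^{-x})\ge[-x]_+$ and (D3). This gives, for every $i$ and $j$,
$$\ell_{X_{\cdot j}}\ge\frac{a_j+|b_j|}{2M},\qquad\ell_{X_{i\cdot}}\ge\frac{|\theta_i|}{2M}-M-1.$$
Averaging yields $\|W\|_1\le C$. So $\|X_{\cdot j}\|_1\le C(a_j+|b_j|)$ and $\|X_{i\cdot}\|_1\le C(|\theta_i|+1)$, which proves coercivity.

The set $\mathcal M$ is closed and $\mathcal S(\xi_1)$ is bounded, so a minimizer exists. At a minimizer, scaling column $j$ gives $\langle G_{\cdot j},X_{\cdot j}\rangle=0$. Varying $\theta_i$ gives $\langle G_{i\cdot},X_{i\cdot}\rangle=\langle G_{i\cdot},d\rangle\ge-C$. By (7), every row and column has $\|x\|_1\le C$. Hence $|d_j|$, $a_j\|u\|_1$ and $|u_i|\|a\|_1$ are bounded. Since $\|u\|_1\|a\|_1\ge\ell^\circ-\ell(X)\ge c$, we obtain $\|X\|_\infty\le C$. ∎

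**Lemma 7 (Local growth).** *Assume (D1)–(D3). For every $B$ there is $\xi_2>0$, depending on $M$ and $B$, such that the following holds for $\varepsilon\le\xi_2$. If $X,X'\in\mathcal S(\xi_2)$ have entries bounded by $B$, and $X$ is $\eta$-stationary for $\ell$, then*
$$\ell(X')\ge\ell(X)-C\eta\|X'-X\|+c\|X'-X\|^2.\tag{16}$$
*Moreover, for all $i,j$ and all real $x,z$,*
$$\|\Omega_{\cdot j}\circ(xv+z\mathbf 1)\|\ge c(|x|+|z|),\qquad\|\Omega_{i\cdot}\circ a\|\ge c\|a\|.\tag{17}$$

*Proof.* By Lemma 6 and boundedness, $\|X-X^*\|$ and $\|X'-X^*\|$ tend to zero with $\xi_2$. Normalize $\|u\|=1$. Since $ua^\top$ is close to $\theta^*a^{*\top}$ and $a,a^*\ge0$, both $\|u-\theta^*\|$ and $\|a-a^*\|$ are small. So (D3) gives (17). The entries of $u$ and $a$ are bounded, because $\|u\|_\infty\|a\|_\infty\le2B$.

The same statements hold for $X'$. Rescale its factors, by a factor close to 1, so that $u'=u+w$ with $w\perp u,\mathbf 1$. Then
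$$X'-X=A_1+A_2,\qquad A_1=u(a'-a)^\top+\mathbf 1(d'-d)^\top,\qquad A_2=wa'^\top.$$
The three summands are orthogonal, so $\|X'-X\|^2\asymp\|a'-a\|^2+\|d'-d\|^2+\|w\|^2$.

By (17), $\|\Omega\circ A_k\|\ge c\|A_k\|$ for $k=1,2$. Also,
$$A_1\circ A_2=(u\circ w)\big((a'-a)\circ a'\big)^\top+w\big((d'-d)\circ a'\big)^\top$$
has mean zero. So (D2) gives $|\langle\Omega,A_1\circ A_2\rangle|\le C\varepsilon\|X'-X\|^2$. It follows that $\|\Omega\circ(X'-X)\|\ge c\|X'-X\|$. Strong convexity of the logistic loss on $[-B,B]$ then gives
$$\ell(X')\ge\ell(X)-\langle G,X'-X\rangle+c\|X'-X\|^2.$$
Writing $A_2=wa^\top+w(a'-a)^\top$ and using stationarity,
$$\langle G,X'-X\rangle\le C\eta\|X'-X\|+C\|G\|_{\rm op}\|X'-X\|^2.$$
Finally, $\|G\|_{\rm op}\le\varepsilon+\|X-X^*\|/4$ is small, which proves (16). ∎

We can now assemble the main theorem.

*Proof of Theorem 1.* *Step 1: Choice of constants.* Lemma 5 with $\xi_1$ gives a time $t_1\le C$ at which the iteration is in $\mathcal S(\xi_1)$, and by (5) it stays there. Lemma 6 lets us apply Lemma 3 with $t_1$ as the initial time. Let $B_1$ and $c_0$ be the resulting constants.

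Take $B=\max(B_1^2+B_1,K_1,M^2+M)$, and let $\xi_2\le\xi_1$ be given by Lemma 7. Apply Lemma 5 again, with $\xi_2$. We obtain a time $t_2\le CR$ such that, for $t\ge t_2$, we have $X^{(t)}\in\mathcal S(\xi_2)$, and $\|W^{(t)}\|_\infty\le B_1$ whenever (8) holds at $t$. We choose $\varepsilon$ last.

*Step 2: The minimizer.* A minimizer $X^\infty$ exists by Lemma 6. It is 0-stationary, so (16) shows that it is unique. The matrix $X^*$ is $\|G(X^*)\|_{\rm op}$-stationary. Applying (16) with $X=X^*$ and $X'=X^\infty$ gives the error bound in part 2.

*Step 3: Geometric descent.* By Cauchy–Schwarz, $\sum_{k\le t_2}\delta_k\le C\sqrt R$. So (S3) gives (8) at $t_2$.

Suppose that (8) holds at some $t\ge t_2$, and put $g_k=\ell(X^{(k)})-\ell(X^\infty)$. For $t_2\le k<t$, the matrix $\tilde X^{(k)}$ is $2\delta_k$-stationary and satisfies the hypotheses of Lemma 7. By (16) and (5),
$$g_{k+1}\le C\delta_k^2\le8C(g_k-g_{k+1}).$$
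Hence, for some $\alpha<1$, we have $\delta_k\le\sqrt{8g_k}\le C\alpha^{k-t_2}$ for $t_2\le k\le t$. The left side of (8) at time $t+1$ is therefore at most $C|\mu|\sqrt R\le c_0$.

By induction, (8) holds for all time, and Lemmas 3 and 5 give part 1. Since $\|W^{(k+1)}-W^{(k)}\|\le C\delta_k$, the iterates converge, with $\|W^{(t)}-W^\infty\|\le C\alpha^{t-t_2}$. As $g_t\to0$, the limit represents $X^\infty$. This proves part 2.

*Step 4: Every coordinate.* Let $t\ge t_2$. Replacing the other blocks by their limits in (10) gives, uniformly in $i$,
$$u_i^+=F_i(u_i)+O(\alpha^{t-t_2}),\qquad F_i(x)=x+\frac{4\langle\Gamma_{i\cdot}-\Omega_{i\cdot}\circ\Phi(xa^\infty+d^\infty),a^\infty\rangle}{\|a^\infty\|^2}.$$
By (17), $0\le F_i'\le1-c$ on a bounded interval containing the iterates.

For columns, put $z_j=(\|u^\infty\|a_j,d_j)$. For $z\in\mathbb R^2$, define
$$G_j(z)=\Gamma_{\cdot j}-\Omega_{\cdot j}\circ\Phi(z_1v^\infty+z_2\mathbf 1),\qquad f_j(z)=\big(\langle G_j(z),v^\infty\rangle,\langle G_j(z),\mathbf 1\rangle\big).$$
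Let $\mathcal P$ be the projection onto $[0,\infty)\times\mathbb R$. Then (3) gives, uniformly in $j$,
$$z_j^+=\mathcal P\big(z_j+4Af_j(z_j)\big)+O(\alpha^{t-t_2}),$$
where $A=I+O(|\mu|)$ is a fixed $2\times2$ matrix. Since $v^\infty$ and $\mathbf 1$ are orthonormal, (17) shows that the symmetric Jacobian of $z+4f_j(z)$ has eigenvalues in $[0,1-c]$ on a box containing the iterates. For small $\varepsilon$, the displayed map is therefore a contraction on that box.

Letting $t\to\infty$ shows that $u_i^\infty$ and $z_j^\infty$ are fixed points of these maps. Each coordinate error thus satisfies $e_{t+1}\le(1-c)e_t+C\alpha^{t-t_2}$, with $e_{t_2}\le C$. Part 3 follows after enlarging $\alpha<1$.

Finally, $|a_j^+-a_j|\le4/\|\theta\|\le C$ at every step, and $\|a^\infty\|_\infty\le B_1$. This gives part 4. ∎

### A.4 Proof of Corollary 1

We verify the hypotheses with a larger $M$ and any fixed $\varepsilon>0$.

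An $N\times J$ matrix with independent centered entries bounded by 1 has largest singular value at most $C(\sqrt N+\sqrt J+s)$, with probability at least $1-2e^{-s^2}$ [20, Theorem 4.4.5]. Taking $s=\sqrt{N+J}$ bounds both norms in (D2) by $C(N^{-1/2}+J^{-1/2})$. This also gives the stated error rate.

By Hoeffding's inequality, the following holds outside an event of probability $4(N+J)e^{-c\min(N,J)}$. Every column has at least $cN$ responses of each sign in each of $I_+$ and $I_-$, and every row has at least $cJ$ responses of each sign in $I_0$. On one of $I_\pm$, the numbers $x\theta_i^*+z$ have constant sign and modulus at least $|x|/(4M)+|z|$. This proves (D3).

Condition (S1) follows from the law of large numbers and Chebyshev's inequality. Condition (S3) holds because $\mu=O_{\mathbb P}(N^{-1/2})$, or $\mu=0$ after centering.

Condition (S2) is unaffected by centering, and we may take $f(0,0)=g(0)=0$. Clipping $\theta^{(0)}$ at level $A$ changes the covariance by at most $2M\|[|\theta^{(0)}|-A]_+\|_1$, whose expectation tends to zero as $A\to\infty$. After clipping, the Arzelà–Ascoli theorem reduces the claim to finitely many pairs $(f,g)$.

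For a fixed pair, the covariance is an average of independent bounded terms. Its expectation is $\langle\Pi\bar f(\theta^*),g(\theta^*)\rangle$, where $\bar f$ is $f$ averaged over its first argument. This is nonnegative, because $\bar f$ and $g$ are nondecreasing. Hoeffding's inequality completes the proof. ∎

### A.5 Proof of Theorem 2

Here $\mu=0$, so (8) always holds, and $\|u^{(t)}\|$ is nondecreasing by (4). Apply Lemma 3 with $K=M$. We construct an event on which the bounds of that lemma at times $k\le t$ imply that $X^{(t)}$ is $M$-coercive. Induction then gives the bounds for all time. So assume that they hold up to time $t$.

*Step 1: Each coordinate forgets its past.* Put $\bar\Gamma=\mathbb E\Gamma$ and $\bar\Omega=\mathbb E\Omega$. The entries of $\bar\Omega$ are at least $2/M$. Let $\varepsilon$ be a small constant. By the matrix bound in A.4, we may work on the event where $\|\Gamma-\bar\Gamma\|_{\rm op}$ and $\|\Omega-\bar\Omega\|_{\rm op}$ are at most $\varepsilon$. By Lemma 2, $G(X)$ is then within $4\sqrt\varepsilon$ of $\bar\Gamma-\bar\Omega\circ\Phi(X)$ in operator norm, for every $X\in\mathcal M$.

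Put $r=\|a\|u$ and $z_j=(\|u\|a_j,d_j)$. Each step can be written as
$$r_i^+=F_i(r_i)+e_i,\qquad z_j^+=\tilde F_j(z_j)+\tilde e_j,\qquad\|e\|,\|\tilde e\|\le C\sqrt\varepsilon.$$
The maps depend on the step, and are given by
$$F_i(x)=x\frac{\langle a,\hat a\rangle}{\|a\|}+4\Big\langle\bar\Gamma_{i\cdot}-\bar\Omega_{i\cdot}\circ\Phi\Big(\frac{xa}{\|a\|}+d\Big),\hat a\Big\rangle-\langle d^+-d,\hat a\rangle,$$
$$\tilde F_j(z)=\operatorname{diag}\big(\|u^+\|/\|u\|,1\big)\,\mathcal P\big(z+4\bar f_j(z)\big).$$
Here $\bar f_j$ is the function $f_j$ from A.3, with $\bar\Gamma,\bar\Omega,v$ in place of $\Gamma,\Omega,v^\infty$.

Up to time $t$, all $r_i$ and $z_j$ lie in fixed bounded boxes. On these boxes $c\le4\bar\Omega_{ij}\Phi'\le1$. Since $a,\hat a\ge0$, we get $0\le F_i'\le1-c$. The map $z+4\bar f_j(z)$ is also $(1-c)$-Lipschitz.

Compose each map with the projection onto its box; this does not increase the errors. The ratios $\|u^+\|/\|u\|\ge1$ telescope. So any $m$ consecutive maps have a composition with Lipschitz constant at most $C(1-c)^m$.

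*Step 2: A finite list of possible states.* For fixed $x$, before projection onto the box, the vector $(F_i(x))_i$ has the form $\bar\Gamma w_1+\bar\Omega w_2+\nu\mathbf 1$ with $\|w_1\|,\|w_2\|,|\nu|\le C$. Since $\|\bar\Gamma\|,\|\bar\Omega\|\le1$, each of these matrices is within $k^{-1/2}$ in operator norm of a matrix of rank at most $k$. The set of such vectors therefore has covering numbers bounded independently of $N$ and $J$.

Discretizing $x$ as well gives, for each $\zeta>0$, a deterministic list of at most $C_\zeta$ families $(F_i^\sharp)_i$ of self-maps of the box. Every family that can occur satisfies
$$\big\|\big(\sup\nolimits_x|F_i(x)-F_i^\sharp(x)|\big)_i\big\|\le\zeta$$
for some member of the list. The same construction applies to the $\tilde F_j$, using the transposed matrices and a grid for $\|u^+\|/\|u\|$.

Replace the last $\min(t,m)$ maps by members of these lists. Start from zero if $t>m$. If $t\le m$, start from the state computed from $\bar W$, projected onto the boxes. By Step 1, the result approximates $r^{(t)}$ and $(z_j^{(t)})_j$ with error at most
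$$C\big((1-c)^m+\zeta+\sqrt\varepsilon+\|W^{(0)}-\bar W\|\big).$$
The number of possible results does not depend on $t$, $N$ or $J$.

The columns of $X^{(t)}$ are combinations of $r^{(t)}$ and $\mathbf 1$ with bounded coefficients. Its rows are such combinations of the two coordinate vectors of $(z_j^{(t)})_j$. Take $m$ large, take $\zeta$, $\varepsilon$ and the radius around $\bar W$ small, and discretize the coefficients. Every row and column of $X^{(t)}$ is then within $1/4$, in $\|\cdot\|$, of a member of a deterministic list of at most $C$ vectors with entries bounded by $C$.

*Step 3: Coercivity.* For fixed real $x$, we have $\mathbb E[-y_{ij}x]_+\ge|x|/M$. By Hoeffding's inequality, outside an event of probability $C(N+J)e^{-c\min(N,J)}$,
$$\|[-y\circ\bar x]_+\|_1\ge\|\bar x\|_1/M-1/4$$
for every listed vector $\bar x$ and every row or column $y$ of $Y$ of matching length. Hence every row and column $x$ of $X^{(t)}$ has $\ell_x\ge\|x\|_1/M-3/4$. Thus $X^{(t)}$ is $M$-coercive. The event does not depend on $t$ or on the start, so the induction closes.

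*Step 4: Convergence.* We use the following form of [8, Theorem 2.9]. Let $F$ be a proper lower semicontinuous KL function that is continuous on its closed domain. Suppose that a bounded sequence in this domain satisfies
$$F(W^+)\le F(W)-c\|W^+-W\|^2,\qquad\operatorname{dist}(0,\partial F(W^+))\le C\|W^+-W\|.$$
Then it has finite length and converges to a critical point.

Take $F$ to be the loss plus the indicator of $\{a\ge0\}$. It is subanalytic and continuous on its closed domain, and hence KL [9]. The bounds just proved give $\delta\asymp\|W^+-W\|$, so the first inequality follows from (5).

By Lemma 1, $F$ has a subgradient of norm at most $C\delta$ at $(\theta,a^+,b^+)$. The point $W^+$ has the same $a$-block and lies within $C\delta$ of that point. The gradient of the loss is Lipschitz on bounded sets, which gives the second inequality. Critical points of $F$ are exactly the KKT points. ∎

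### A.6 Proof of Proposition 1

*Part 1.* The entries of $Y$ independently equal $+1$ with probability at least $c$. In the stated regime, some row or column therefore consists entirely of $+1$'s, with probability tending to one.

Along a bounded sequence of iterates, the entries of $G$ in that row or column stay above a positive number. Since $a^+\ge0$, one of $\|G^\top\mathbf 1\|$ and $\|Ga^+\|/\|a^+\|$ stays away from zero. This contradicts (6), because $\delta_t\to0$.

*Part 2.* Take $\theta^{(0)}=-\theta^*$, $a^{(0)}=(p\kappa/M)\mathbf 1$ and $b^{(0)}=0$. For every $j$,
$$\mathbb E\langle G_{\cdot j},\theta^{(0)}\rangle=-p\langle P_{\cdot j},\theta^*\rangle-p\langle\Phi(a_j^{(0)}\theta^{(0)}),\theta^{(0)}\rangle\le-p\kappa/M.$$
By Hoeffding's inequality, all these inner products are at most $-p\kappa/(2M)$, with probability at least $1-Je^{-cN}$. Formula (3) then gives $a^{(1)}=0$. ∎
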